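\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand\Vol{\operatorname{Vol}}
\newcommand\poly{\operatorname{poly}}
\newcommand\congest{\textsc{Congest}\xspace}
\newcommand\clique{\textsc{Congested Clique}\xspace}

\title{Optimal Deterministic Distributed Listing\\ of Cliques of Size at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of \congest rounds needed to list the $p$-cliques of an $n$-vertex network, for constant $p\ge4$, has been known only up to polylogarithmic factors, with or without randomization. We show that it is $\Theta(n^{1-2/p})$.

Our algorithm is deterministic. It improves the $n^{1-2/p+o(1)}$ bound of Censor-Hillel, Leitersdorf, and Vulakh [PODC 2022] and the later $\tilde O(n^{1-2/p})$ bound of Chang, Huang, and Su [PODC 2024]. Our lower bound also holds for randomized algorithms. In addition, we obtain a polynomial improvement for sparse networks: for each $p\ge4$ there is a small constant $\gamma>0$ such that $O(n^{1-2/p-\gamma/2})$ rounds suffice when the network is promised to have at most $n^{2-2/p+\gamma}$ edges.
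\end{abstract}

\section{Introduction}

Clique listing isolates the cost of limited bandwidth in a network. With unbounded messages it takes one round, so all of its difficulty comes from congestion.

We work in the \congest model. The $n$ vertices of a graph know $n$ and have distinct $O(\log n)$-bit identifiers, and in each synchronous round they may send $O(\log n)$ bits over each edge. To \emph{list} $K_p$, every $p$-clique must be output by some vertex, and nothing else may be output.

For $p\ge4$, Censor-Hillel, Chang, Le Gall, and Leitersdorf~\cite{CCGL21} gave a randomized algorithm with $\tilde O(n^{1-2/p})$ rounds. Censor-Hillel, Leitersdorf, and Vulakh~\cite{CLV22} gave a deterministic one with $n^{1-2/p+o(1)}$ rounds. Chang, Huang, and Su~\cite[Corollary~1.4]{CHS24} reduced this to $\tilde O(n^{1-2/p})$ through faster expander routing, which is the best bound we know of. The lower bound of $\tilde\Omega(n^{1-2/p})$~\cite{FGKO18} holds even in \clique, where all pairs of vertices may communicate and $O(n^{1-2/p}/\log n)$ rounds suffice~\cite{DLP12}. These results leave a gap.

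\begin{tcolorbox}
What is the order of growth of the round complexity of $K_p$ listing in \congest? Is any of the overhead of expander decomposition and routing necessary?
\end{tcolorbox}

We close the gap for every constant $p\ge4$ by improving both bounds.

\begin{theorem}\label{thm:main}
For every constant $p\ge4$, a deterministic \congest algorithm lists all copies of $K_p$ in any $n$-vertex graph in $O(n^{1-2/p})$ rounds.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every constant $p\ge4$, any randomized \congest algorithm that lists all copies of $K_p$ with probability at least $2/3$ needs $\Omega(n^{1-2/p})$ rounds in the worst case. This holds even on connected graphs of maximum degree at most $2n^{1-1/p}\log n$.
\end{theorem}

Thus, for $p\ge4$, randomization saves at most a constant factor, whereas all-to-all communication saves a logarithmic factor. On sparser graphs we also lower the exponent.

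\begin{theorem}\label{thm:sparse}
For every constant $p\ge4$ there is a constant $\gamma>0$ such that a deterministic \congest algorithm lists all copies of $K_p$ in $O(n^{1-2/p-\gamma/2})$ rounds, on $n$-vertex graphs promised to have at most $n^{2-2/p+\gamma}$ edges.
\end{theorem}

On $n^{1-2/p}$-regular graphs, for example, Theorem~\ref{thm:sparse} is polynomially below both the general bound and the cost of exchanging neighborhoods. We know of no earlier result of this kind for $p\ge4$. The constant $\gamma$ is small, and we do not optimize it. Our algorithms use $n^{1-2/p}\ge\sqrt n$ and do not cover triangles.

\subsection{Background and Challenges}

The algorithms cited above follow the framework of Chang, Pettie, Saranurak, and Zhang~\cite{CPSZ21}. All but an $\epsilon$ fraction of the edges are placed in well-connected clusters. Each cluster imports the outside edges it needs, divides the listing into tasks, and routes the input of each task to a vertex. The algorithm then recurses on the leftover edges.

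\paragraph{Where the extra factors arise.} For constant $\epsilon$, the recursion has logarithmic depth, and each level is charged the full running time. Routing adds a further factor that depends on the conductance, and constant conductance cannot be guaranteed in general (see~\cite{CS20}). A polynomially small $\epsilon$ makes the depth constant, but it makes the routing overhead polynomial. It also forces us to handle clusters of very different densities at once.

\subsection{Our Approach}

We take $\epsilon$ polynomially small, and arrange that expander routing carries only a polynomially small share of the traffic.

\paragraph{A coded last hop.} Each edge is needed by many tasks. We cut the edges into chunks and store one Reed--Solomon symbol of each chunk at every cluster vertex of sufficient degree. This is the information dispersal idea of Rabin~\cite{Rab89}. Storing the symbols is cheap, and afterwards a vertex can decode any chunk from its own neighbors at a constant fraction of its full bandwidth.

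\paragraph{All densities at once.} We charge a clique to an edge whose smaller endpoint degree is as large as possible. The vertices that list it then have degrees at least proportional to the density of the relevant edges. Different degree scales use almost disjoint sets of vertices, so they run simultaneously. The same charging gives a short way of importing edges when $p=4$.

\paragraph{Sparse graphs.} The steps above apply while the average degree is polynomially larger than $n^{1-2/p}$. Below that point we distinguish edges that lie in few triangles from those that lie in many, as Izumi and Le Gall~\cite{ILG17} do for triangle finding. We label each edge of the second kind by a common neighbor from a small hitting set, so that every vertex sees few labels. If a clique has two adjacent labeled edges, we partition the search by their two labels in place of their three endpoints. This saves a polynomial factor.

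\paragraph{Roadmap.} Section~\ref{sec:prelim} collects the background. Section~\ref{sec:move} gives the tools for moving edges, and Section~\ref{sec:trees} those for dividing the work. Section~\ref{sec:alg} proves Theorems~\ref{thm:main} and~\ref{thm:sparse}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\subsection{Further Related Work}

\textbf{Larger cliques.} The first sublinear algorithms for $p\ge4$ appear in~\cite{EFF19,CGL20}. Our Lemma~\ref{lem:import} is the importing argument of~\cite{CCGL21}, which builds on~\cite{EFF19}, with a free threshold. Using different numbers of parts inside and outside a cluster is also due to~\cite{CCGL21}. Even detecting $K_4$ takes $\tilde\Omega(\sqrt n)$ rounds~\cite{CK18}. Clique listing with bounded memory is studied in~\cite{BCC25}, and~\cite{C21} surveys the area.

\textbf{Load balancing.} Partition trees were introduced in~\cite{CFG20} and brought to \congest in~\cite{CLV22}. We state them for arbitrary relations, using the notion of shares from parallel join algorithms~\cite{AU10,BKS14}.

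\textbf{Lower bounds.} Comparing the edges in the output of a vertex with the information it receives is the method of~\cite{ILG17,PRS18,FGKO18}. We apply it to a random graph of polynomially small density, in which every certified edge costs $\Omega(\log n)$ bits.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Fix $p\ge4$. Hidden constants may depend on $p$, logarithms are binary, and $n$ is assumed larger than a suitable constant.

The algorithm deletes an edge or a vertex only after all copies of $K_p$ containing it have been listed. We write $G=(V,E)$ for the current graph. Neighborhoods $N(v)$, degrees $\deg(v)$, and volumes $\Vol(S)=\sum_{v\in S}\deg(v)$ refer to $G$, while $\deg_C$ and $\deg_F$ refer to a subgraph $C$ and an edge set $F$. In Sections~\ref{sec:prelim}--\ref{sec:alg}, $n$ is a known upper bound on $|V|$. It is always at least the cube root of the size of the network, so an identifier fits in a \emph{word} of $O(\log n)$ bits. Put $T=n^{1-2/p}$. Then
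\begin{equation}\label{eq:T}
(n/T)^{(p-2)/2}=T,\qquad n\le T^2,\qquad\text{and}\qquad n^{6/5}\le T^2\ \text{ if } p\ge5 .
\end{equation}
A vertex outputs exactly those copies of $K_p$ all of whose edges it has learned, so outputs are never wrong.

\begin{lemma}[Exhaustive Search]\label{lem:search}
Suppose each vertex $v$ chooses at most $\tau\ge1$ of its neighbors. In $O(\tau)$ rounds, each $v$ can learn all edges inside $N(v)$ that have a chosen endpoint.
\end{lemma}
\begin{proof}
Vertex $v$ sends its list to every neighbor, which replies with the listed vertices it is adjacent to.
\end{proof}

We use two results of Chang and Saranurak. Recall that the conductance of a graph is the minimum, over nontrivial cuts, of the number of cut edges divided by the smaller of the two volumes.

\begin{theorem}[{\cite[Theorems~1.1 and~1.2]{CS20}}]\label{thm:cs}
The following can be done deterministically in \congest.
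\begin{enumerate}
\item Given $0<\epsilon<1$, in $\poly(1/\epsilon)\,n^{o(1)}$ rounds find vertex-disjoint subgraphs, called \emph{clusters}, that contain all but at most $\epsilon|E|$ edges and have conductance at least $\phi=\poly(\epsilon)\,n^{-o(1)}$.
\item In a graph $C$ of conductance $\phi$ in which each $v$ is the source and destination of $O(h\deg_C(v))$ messages, where $h\ge1$, deliver all messages in $h\cdot\poly(1/\phi)\,n^{o(1)}$ rounds.
\end{enumerate}
\end{theorem}

A cluster has diameter $O(\phi^{-2}\log n)$~\cite[Theorem~3]{CLV22}. We always take $\epsilon=n^{-\delta}$ for a constant $\delta>0$. Hence there is an absolute constant $c\ge1$, independent of $\delta$, such that
\[
R=\lceil\epsilon^{-c}\rceil
\]
bounds the decomposition time, the diameter of a cluster, and the routing time per unit of $h$, even after these are multiplied by any fixed power of $\log n$. All clusters work in parallel.

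\paragraph{Teams.} A \emph{team of degree $D$} is a set $Q$ of vertices of a cluster $C$, each with $\deg_C(v)\ge D$. Using a BFS tree, the cluster numbers its vertices so that $Q$ receives $1,\dots,|Q|$. Either these numbers or the original identifiers can serve as routing addresses. In an \emph{exchange of width $L\ge D$}, every member sends and receives $O(L)$ words. By Theorem~\ref{thm:cs},
\begin{equation}\label{eq:team}
\text{polylogarithmically many exchanges of width $L$ take $O(RL/D)$ rounds in total.}
\end{equation}
That many exchanges suffice for the standard parallel operations on $O(L)$ constant-size records per member. A binary tree over the members gathers or broadcasts $O(L)$ words and performs segmented prefix computations. Batcher's network~\cite{Bat68}, with each comparator replaced by a merge and split of two blocks, sorts the records. With these operations a team can remove duplicates, count and rank the records that share a key, copy a value to all records with a given key, and spread records evenly.

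\begin{definition}[Relays and Cores]\label{def:core}
Let $m=nd$ be a known upper bound on $|E|$. Take a decomposition with parameter $\epsilon$, and put $\lambda=\epsilon d$. A \emph{relay} of a cluster $C$ is a vertex with $\deg_C(v)\ge\lambda$. A \emph{link} is an edge of $C$ between two relays. The \emph{core} $U_C$ consists of the relays $v$ that have at least $\deg(v)/2$ links. Let $X$ be the set of edges whose endpoints do not lie in a common core.
\end{definition}

We ignore clusters with an empty core. Every other cluster has more than $\lambda$ vertices and at least $\lambda/2$ relays, and its relays form a team of degree $\lambda$. In $O(R)$ rounds, each vertex learns the degree, cluster, and status of each neighbor. A core vertex always \emph{stores} its own edges for its cluster.

\begin{lemma}\label{lem:X}
$|X|\le9\epsilon m$.
\end{lemma}
\begin{proof}
At most $\epsilon m+\lambda n=2\epsilon m$ edges are not links. At a vertex outside all cores, at least half of the edges are not links, so these vertices have total degree at most $8\epsilon m$. An edge between two different cores lies in no cluster, and there are at most $\epsilon m$ such edges.
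\end{proof}

\section{Moving Edges into and within Clusters}\label{sec:move}

This section uses the setting of Definition~\ref{def:core}. The first two lemmas bring outside edges to the relays. The third delivers edges from the relays to the vertices that list cliques.

\begin{lemma}[Upload]\label{lem:upload}
Let $\tau\ge1$. Suppose that for each cluster $C$, each $u\notin U_C$ selects $O(\tau\,|N(u)\cap U_C|)$ of its incident edges. In $O(\tau)$ rounds, the edges selected for each $C$ can be stored at its relays, $O(n/\epsilon)$ per relay.
\end{lemma}
\begin{proof}
Vertex $u$ splits the edges evenly among its neighbors in $U_C$. A core vertex $v$ receives $O(\tau\deg(v))$ edges, and forwards them evenly over its links, of which it has at least $\deg(v)/2\ge\lambda/2$. Both steps take $O(\tau)$ rounds. A core receives at most $2m$ edges in total, so a relay ends up with at most $4m/\lambda+n=O(n/\epsilon)$ edges, where the term $n$ accounts for rounding.
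\end{proof}

\begin{lemma}[Import]\label{lem:import}
Let $\tau\ge1$, and let $F\subseteq E$ be a set whose edges are known to their endpoints. In $O(1)$ rounds we can determine sets $S_C\subseteq U_C$ with $|S_C|\le2|F|/\tau^2$. After $O(\tau)$ further rounds, for every $v\in U_C\setminus S_C$, every edge of $F$ inside $N(v)$ is stored by a relay of $C$. Each relay stores $O(\tau^2+n/\epsilon)$ edges.
\end{lemma}
\begin{proof}
Call $u\notin U_C$ \emph{rich} for $C$ if $\deg_F(u)\le\tau|N(u)\cap U_C|$, and \emph{poor} otherwise. Let $S_C$ consist of the core vertices with more than $\tau$ poor neighbors. Then
\[
\tau|S_C|\le\sum_{u\text{ poor}}|N(u)\cap U_C|\le2|F|/\tau .
\]
Rich vertices upload their edges in $F$ by Lemma~\ref{lem:upload}. Each $v\in U_C\setminus S_C$ applies Lemma~\ref{lem:search} to its poor neighbors and stores the at most $\tau^2$ edges among them. Edges that touch $U_C$ are stored already.
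\end{proof}

\begin{lemma}[Coded Download]\label{lem:code}
Let $C$ have $k$ relays, and let $\rho\le k$ and $L\ge n$. Suppose we are given $O(n)$ consecutively numbered \emph{chunks} of at most $\rho$ edges each. The edges are tagged by chunk number and held by the relays, $O(L)$ per relay. After two exchanges of width $L$, any core vertex $w$ with at least $\rho$ links can learn any $h$ chunks of its choice in $O(1+h\rho/\deg(w))$ rounds, using only its own links.
\end{lemma}
\begin{proof}
Fix a field of size $\poly(n)$ in which edges are encoded as nonzero elements and each relay $x$ has its own element $\alpha_x$. View a chunk, padded with zeros, as the coefficient list of a polynomial $f$ of degree less than $\rho$.

The first exchange deals the chunks to the relays, $O(n/k)$ to each. As $\rho\le k$, a relay receives $O(n)$ words. In the second exchange, the holder of each $f$ sends $f(\alpha_x)$ to every relay $x$. Each relay sends and receives $O(n)$ words.

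To download, $w$ runs cyclically through its links. For each desired chunk, it asks the relays on the next $\rho$ links for their values, and interpolates. Since $w$ has at least $\deg(w)/2$ links, each carries $O(1+h\rho/\deg(w))$ requests and replies.
\end{proof}

\section{Partition Trees}\label{sec:trees}

We need the partition trees of~\cite{CFG20,CLV22} in a form in which a coordinate need not be a vertex of the clique.

\begin{definition}[Relations and Load]\label{def:load}
Let $z_1,\dots,z_\nu$ be \emph{attributes}, each ranging over a finite ordered set, with positive integer \emph{shares} $s_1,\dots,s_\nu$. A \emph{relation} $M$ on $A\subseteq\{1,\dots,\nu\}$ is a multiset of records, each of which assigns values to the $z_i$ with $i\in A$. It has \emph{load} $\ell$ if
\begin{enumerate}
\item $|M|\le\ell\prod_{j\in A}s_j$, and
\item for each $i\in A$, every value of $z_i$ occurs in at most $\ell\prod_{j\in A,\,j>i}s_j$ records.
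\end{enumerate}
A \emph{box} is a product of intervals, one per attribute. A record \emph{meets} a box if its values lie in the corresponding intervals.
\end{definition}

\begin{lemma}\label{lem:tree}
Given constantly many attributes and relations, the product of the ranges can be partitioned into $O(s_1\cdots s_\nu)$ boxes so that each box is met by $O(\ell)$ records of each relation of load $\ell$. Fixing the values of $z_1,\dots,z_{\nu-1}$ leaves $O(s_\nu)$ boxes.
\end{lemma}
\begin{proof}
We build a tree of boxes, in which a box at depth $i$ restricts only $z_1,\dots,z_i$. We maintain that it is met by at most
\begin{equation}\label{eq:inv}
(i+1)\,\ell\prod_{j\in A,\,j>i}s_j
\end{equation}
records of a relation on $A$ of load $\ell$. At the root this is condition~1.

Consider a box at depth $i-1$. For each relation with $i\in A$, sort by $z_i$ the $w$ records that meet the box. If $w>0$, cut the range of $z_i$ just after the values at ranks $\lceil hw/s_i\rceil$, for $1\le h<s_i$. The cuts of all relations together define $O(s_i)$ children. Apart from records with one value of $z_i$, at most $w/s_i$ of the $w$ records meet any given child. Condition~2 now gives~\eqref{eq:inv}. For relations with $i\notin A$ the bound is inherited from the parent. The leaves are the required boxes.
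\end{proof}

\begin{lemma}\label{lem:build}
In the setting of Lemma~\ref{lem:tree}, suppose a team $Q$ holds the records, $O(L)$ per member, that all loads and shares are $O(L)$, and that $s_1\cdots s_\nu=O(|Q|)$. With polylogarithmically many exchanges of width $L$, the team can assign the boxes to its members, $O(1)$ to each, and deliver to each member all records that meet its boxes.
\end{lemma}
\begin{proof}
Build the tree one depth at a time, keeping a tagged copy of each record for every current box that it meets. By~\eqref{eq:inv} there are always $O(L|Q|)$ copies.

To pass to depth $i$, sort by box, relation, and $z_i$, which identifies the cuts. Then sort the cuts together with the records by box and $z_i$. A prefix computation tells each record with attribute $z_i$ the number of its child, and every record learns how many children its box has. By~\eqref{eq:inv}, only $O(L|Q|/s_i)$ copies lack the attribute $z_i$. Spread these evenly and duplicate them for all children, which creates $O(L+s_i)=O(L)$ copies per member.

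At the end, number the nonempty leaves, deal them to the members, and send each copy to the holder of its leaf.
\end{proof}

\section{Deterministic $K_p$ Listing in $O(n^{1-2/p})$ Rounds}\label{sec:alg}

The algorithm alternates between two reductions. The first removes edges from a dense graph, and the second removes vertices from a sparse one.

\begin{lemma}\label{lem:dense}
Let $\epsilon=n^{-\delta}$ for a constant $\delta>0$, and let $m=nd\ge|E|$ be known, where $TR^4\le d\le n$. In $O(T)$ rounds, a deterministic algorithm deletes all but $O(\epsilon m)$ edges and lists every $K_p$ that contains a deleted edge.
\end{lemma}

\begin{lemma}\label{lem:sparse}
There is a constant $0<\gamma\le1/3$, depending only on $p$, for which the following holds with $g=n^\gamma$. If $|E|\le nTg$, then in $O(T/g)$ rounds a deterministic algorithm deletes all but $O(n/g)$ vertices and lists every $K_p$ that contains a deleted vertex.
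\end{lemma}

The lemmas are proved in Sections~\ref{sec:dense} and~\ref{sec:sparse}. We first derive the upper bounds from them.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sparse}]
Take $\gamma$ from Lemma~\ref{lem:sparse}, and then choose $\delta$ in Lemma~\ref{lem:dense} so that $R^4\le n^\gamma$. A \emph{pass} starts with $d=n$ and applies Lemma~\ref{lem:dense} as long as $d>Tn^\gamma$. Each application multiplies $d$ by $O(n^{-\delta})$, so there are $O(1)$ of them. The pass ends with Lemma~\ref{lem:sparse}. It takes $O(T)$ rounds and replaces the bound $n$ by $O(n^{1-\gamma})$.

Let $n_0$ be the size of the network. After $O(1)$ passes the bound drops below $n_0^{1/3}$, and Lemma~\ref{lem:search} finishes in $O(n_0^{1/3})$ rounds. Everything after the first pass takes
\[
O\big(n_0^{(1-\gamma)(1-2/p)}+n_0^{1/3}\big)=O\big(n_0^{1-2/p-\gamma/2}\big)
\]
rounds. This proves Theorem~\ref{thm:main}. Under the promise of Theorem~\ref{thm:sparse}, the first pass consists of Lemma~\ref{lem:sparse} alone and takes $O(n_0^{1-2/p-\gamma})$ rounds.
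\end{proof}

\subsection{$K_p$ Listing in Dense Graphs}\label{sec:dense}

Compute the decomposition, relays, and cores, and note that $\lambda\ge T$. The relays of a cluster act as a team with width $L=n/\epsilon$. By~\eqref{eq:T} and~\eqref{eq:team}, all their exchanges in this subsection take $O(Rn/(\epsilon^2d))=O(T)$ rounds together. Order each core by nonincreasing degree, breaking ties by identifier, and broadcast the order and the degrees to the relays.

Take the sets $S_C$ of Lemma~\ref{lem:import} for
\[
(F,\tau)=(E,\sqrt{n/\epsilon})\ \text{ if }p\ge5,\qquad (F,\tau)=(X,\sqrt n)\ \text{ if }p=4 .
\]
In both cases $|S_C|=O(\lambda)$. Also $\tau\le T$; for $p\ge5$ this uses $1/\epsilon\le R\le(n/T)^{1/4}\le n^{1/10}$. Add to $S_C$ the first $\lceil T\rceil$ vertices of $U_C$, or all of them if there are fewer. Still $|S_C|=O(\lambda)$.

An edge is \emph{good} if its endpoints lie in one core $U_C$ and are not both in $S_C$. We will delete the good edges. By Lemma~\ref{lem:X}, only $O(\lambda n)=O(\epsilon m)$ edges are not good.

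The \emph{rank} of a good edge is the smaller degree of its endpoints, and all other edges have rank $0$. Ranks are known before any edge is moved, and they travel with the edges. A good edge of rank at most $r$ has an endpoint of degree at most $r$, so
\begin{equation}\label{eq:rank}
\text{for every $r\ge\lambda$, only $O(nr)$ edges have rank at most $r$.}
\end{equation}
In each $K_p$ that has a good edge, fix an edge of maximum rank and call it the \emph{top edge}. We write it as $v_1v_2$, where $v_1$ precedes $v_2$ in their core. Its rank is $\deg(v_2)$.

\begin{lemma}\label{lem:gather}
In $O(T)$ rounds we can ensure that every $K_p$ with its top edge in $U_C$ either is listed or has all its edges stored by relays of $C$. Each relay stores $O(n/\epsilon)$ edges.
\end{lemma}
\begin{proof}
Carry out the import of Lemma~\ref{lem:import}. At least one of $v_1,v_2$ is outside $S_C$, so this settles $p\ge5$. For $p=4$, it leaves the cliques $\{v_1,v_2,u_1,u_2\}$ with $u_1,u_2\notin U_C$ and $u_1u_2\notin X$, and only $u_1u_2$ can be missing.

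Call a cluster $C$ \emph{distant} from a vertex $u$ if $|N(u)\cap U_C|\le|V(C)|/\sqrt n$. The clusters are disjoint, so $u$ has at most $\sqrt n$ neighbors in the cores of all its distant clusters combined. It applies Lemma~\ref{lem:search} to these neighbors. If $C$ is distant from $u_1$ or from $u_2$, that vertex learns the whole clique.

Next, for each cluster $C$ that is not distant from $u\notin U_C$, vertex $u$ selects
\begin{itemize}
\item all of its edges, if $\deg(u)\le2|V(C)|$, and
\item its edges inside $S_{C'}$, if $u\in S_{C'}$ for some cluster $C'$.
\end{itemize}
Since $\lambda<|V(C)|$, these are $O(|V(C)|)=O(\sqrt n\,|N(u)\cap U_C|)$ edges. Lemma~\ref{lem:upload} uploads them in $O(\sqrt n)$ rounds.

Suppose that $C$ is distant from neither $u_1$ nor $u_2$. The edge $u_1u_2\notin X$ either lies inside some $S_{C'}$ or is good. In the latter case, it has an endpoint of degree at most $\deg(v_2)\le2|V(C)|$. Either way it has been uploaded to $C$.
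\end{proof}

We now choose the vertices that do the listing. Fix $C$. For $v\in U_C$, let $\sigma(v)$ be the sum of the degrees of $v$ and its predecessors, and say that $v$ \emph{owns} the integers in $(\sigma(v)-\deg(v),\sigma(v)]$. The \emph{level} of $v$ is the $i$ with $2^i<\sigma(v)\le2^{i+1}$.

Level $i$ is \emph{active} if it contains a vertex that is not among the first $\lceil T\rceil$ of $U_C$. For an active level, let $r_i$ be the largest degree of such a vertex, and let $I_i$ be the set of core vertices of level at most $i$. Let $W_i$, the set of \emph{workers}, consist of the owners of the integers in $(2^{i-1},2^i]$.

\begin{lemma}\label{lem:levels}
For each active level $i$, we have $r_i\ge\lambda$, $r_iT\le2^{i+1}$, $\Vol(I_i)\le2^{i+1}$, and $\Vol(W_i)\ge2^{i-1}$, and every vertex of $W_i$ has degree at least $r_i$. Each vertex is a worker for at most two active levels.
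\end{lemma}
\begin{proof}
Let $v$ be the vertex that defines $r_i$. It is a relay with at least $T$ predecessors, so $r_i\ge\lambda$ and $r_iT\le\sigma(v)\le2^{i+1}$. Since $\sigma(v)>2^i$, every integer in $(2^{i-1},2^i]$ is owned by $v$ or by a predecessor of $v$. This gives both claims on $W_i$. The bound on $\Vol(I_i)$ holds by definition.

Any vertex other than the first owns a subset of some interval $(s,2s]$, which meets at most two intervals $(2^{i-1},2^i]$. If the first vertex $w$ is a worker for an active level $i$, then $2^{i-1}<\deg(w)<2^{i+1}$. This also allows at most two values of $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Apply Lemma~\ref{lem:gather}, and remove duplicates among the edges stored in each cluster. Let $F_i$ be the set of edges stored in $C$ that have rank at most $r_i$. Consider an unlisted clique with top edge $v_1v_2$ in $U_C$. As this edge is good, $v_2$ is not among the first $\lceil T\rceil$ vertices. Hence the level $i$ of $v_2$ is active, $v_1,v_2\in I_i$, and all edges of the clique lie in $F_i$. It therefore suffices to list, for each active $i$, the copies of $K_p$ in $F_i$ with at least two vertices in $I_i$.

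\paragraph{Forming chunks.} Write $r=r_i$ and $\kappa=\min\{n,2^{i+1}/r\}$, so that $T\le\kappa\le n$. By~\eqref{eq:rank} and Lemma~\ref{lem:levels}, the $F_i$-degrees sum to $O(nr)$ over all vertices, and to $O(\kappa r)$ over $I_i$. The relays compute and broadcast these degrees, each of which is at most $n\le r\sqrt n$.

The relays then greedily group the endpoints of $F_i$ into \emph{atoms}, treating $I_i$ and its complement separately. An atom is closed once its $F_i$-degrees sum to at least $r\sqrt n$, so every atom has degree sum at most $2r\sqrt n$. There are $O(\sqrt n)$ atoms. Since $\kappa\ge\sqrt n$, only $O(\kappa/\sqrt n)$ of them lie in $I_i$.

For each unordered pair of atoms, possibly equal, cut the edges of $F_i$ between them into chunks of $\rho=\lceil r/2\rceil$ edges, where the last chunk may be smaller. An atom takes part in $O(\sqrt n)$ chunks, so there are $O(n)$ chunks in total. The relays broadcast the number of chunks of each pair and tag every edge with its chunk number. Every worker has at least $\rho$ links, and in particular there are at least $\rho$ relays. The relays can therefore perform the two exchanges of Lemma~\ref{lem:code}.

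\paragraph{Dividing the work.} Take attributes $x_1,x_2$ ranging over the atoms in $I_i$, and $x_3,\dots,x_p$ ranging over all atoms. For $j<j'$, the relation on $x_j,x_{j'}$ contains each pair of values once for every chunk between these two atoms. It has $O(\kappa)$ records if $j\le2$, and $O(n)$ records otherwise. Each value occurs $O(\sqrt n)=O(T)$ times.

Give $x_1,x_2$ the share $a=\lceil\sqrt{\kappa/T}\rceil$, and give the other attributes the share $b=\lceil\sqrt{n/T}\rceil\ge a$. All relations then have load $O(T)$. Lemma~\ref{lem:tree} and~\eqref{eq:T} yield $O(a^2b^{p-2})=O(\kappa)$ boxes, each met by $O(T)$ chunks. All relays compute the same boxes locally. Since
\[
\sum_{w\in W_i}\lfloor\deg(w)/r\rfloor\ge2^{i-2}/r\ge\kappa/8,
\]
the boxes can be assigned so that worker $w$ gets $O(\deg(w)/r)$ of them. The atoms of the vertices of a required clique form a point in some box, and the chunks that meet this box contain all edges of the clique.

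\paragraph{Listing.} Preparing all $O(\log n)$ active levels takes polylogarithmically many exchanges. Afterwards, worker $w$ downloads its $O(T\deg(w)/r)$ chunks in $O(T)$ rounds by Lemma~\ref{lem:code}. A link is used only by its two endpoints, and each of them works for at most two levels. The downloads of all levels therefore run simultaneously in $O(T)$ rounds.
\end{proof}

\subsection{$K_p$ Listing in Sparse Graphs}\label{sec:sparse}

Here we apply Definition~\ref{def:core} with
\[
d=Tg,\qquad m=nd,\qquad \epsilon=g^{-3},\qquad \lambda=T/g^2 .
\]
In this subsection $R=\lceil n^{3c\gamma}\rceil$ is the overhead for this value of $\epsilon$. All exponents of $R$ below, including those written $R^{O(1)}$, depend only on $p$, with the exception of the failure probability in Lemma~\ref{lem:hit}. We choose $\gamma$ so small that these finitely many powers are at most $n^{1/(2p)}$.

If $p\ge5$, apply Lemma~\ref{lem:import} with $F=E$ and $\tau=\sqrt n/\epsilon\le T/g$. Each relay stores $O(n/\epsilon^2)$ edges. There are at most $n/\lambda$ clusters, so $\sum_C|S_C|\le2\epsilon n$. If $p=4$, import nothing and let $S_C=\emptyset$. In both cases:
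\begin{quote}
$(*)$ If a $K_p$ has at least three vertices in $U_C$, and one of these is outside $S_C$, then all its edges are stored in $C$.
\end{quote}
For $p=4$ this holds because every edge of such a clique touches $U_C$.

Let $\Delta=TR^7$, and call a core vertex \emph{big} if its degree exceeds $\Delta$. For a cluster $C$, write $\mu=2|E(C)|$, and note that $\Vol(U_C)\le2\mu$. Call $C$ \emph{skewed} if its big vertices have volume at least $\epsilon\mu$. Let $I_C=U_C$ if $C$ is skewed. Otherwise, let $I_C$ be $U_C$ without its big vertices.

An edge is \emph{foreign} if its endpoints do not lie in a common $I_C$. By Lemma~\ref{lem:X}, at most $11\epsilon m$ edges are foreign. A vertex is \emph{removable} if it has at most $T/g$ foreign edges and lies in no $S_C$. The number of other vertices is at most
\begin{equation}\label{eq:left}
22\epsilon mg/T+2\epsilon n=O(n/g).
\end{equation}

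A skewed cluster saves time by giving all of the work to its big vertices.

\begin{lemma}\label{lem:skew}
In $O(T/R)$ rounds, a skewed cluster $C$ can list all copies of $K_p$ that consist of stored edges and have at least two vertices in $U_C$.
\end{lemma}
\begin{proof}
For some $D\ge\Delta/2$, the core vertices with degrees in $(2D,4D]$ have volume at least $\epsilon\mu/\log n$. They form a team $Q$ of degree $D$ with $|Q|\ge\mu/(DR^2)$. Use width $L=DT/R^2\ge n$, so that the time in~\eqref{eq:team} is $O(T/R)$.

By~\eqref{eq:T}, each relay $v$ stores at most $(T/R^4)\deg_C(v)$ edges, and hence the cluster stores at most $L|Q|$. Number these edges along a BFS tree, route them evenly to $Q$ in $O(T/R)$ rounds, and remove duplicates.

Take attributes $x_1,x_2$ ranging over $U_C$, and $x_3,\dots,x_p$ ranging over all identifiers. For $i<j$, the relation on $x_i,x_j$ consists of the pairs of values that form stored edges. It has at most $2\mu$ records if $i\le2$, and at most $2m$ otherwise. Each value occurs at most $n\le L$ times. With share $a=\lceil\sqrt{\mu/L}\rceil$ for $x_1,x_2$ and share $b=\lceil\sqrt{2m/L}\rceil\ge a$ for the rest, all loads are $O(L)$.

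A member of $Q$ has at least $D$ links, so $2m\ge\mu\ge D\lambda\ge L$. Rounding therefore changes $a$ and $b$ by constant factors only. Moreover,
\[
\frac{\mu}{L}\le\frac{|Q|R^4}{T}\qquad\text{and}\qquad\frac mL=\frac{ngR^2}{D}\le\frac{n}{TR^4}.
\]
By~\eqref{eq:T} and $p\ge4$, we get $a^2b^{p-2}=O(|Q|)$. In particular, the shares are $O(n)=O(L)$. Lemma~\ref{lem:build} now delivers all edges of each required clique to a single member.
\end{proof}

For the next three lemmas, fix a cluster $C$ that is not skewed. Its $k$ relays form a team of degree $\lambda$, where $T/R\le k\le n\le T^2$. We use width
\[
L=T^2/R^3,
\]
so that the time in~\eqref{eq:team} is again $O(T/R)$. All shares below are at most $\sqrt n\,R^{O(1)}\le L$. The set $I_C$ has at most $k$ vertices, each of degree at most $\Delta$. Put $t=T/R^{30}$.

\begin{lemma}\label{lem:pieces}
In $O(T/R)$ rounds, the following can be achieved for every ordered pair $(v,u)$ of adjacent vertices in $I_C$. The set $N(v)\cap N(u)\cap I_C$ is partitioned into \emph{pieces}, each piece is known to a relay, and $v$ knows all pieces with fewer than $t$ vertices.
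\end{lemma}
\begin{proof}
Take attributes $x_1,x_2,x_3$ ranging over $I_C$. On each pair of attributes, take the relation of all ordered adjacent pairs. It has at most $k\Delta$ records, and each value occurs at most $\Delta$ times.

Use shares $s,s,R^{20}$ with $s=\lceil\sqrt{k/R^{20}}\rceil$. Their product is $O(k)$. The relation on $x_1,x_2$ has load $R^{20}\Delta\le L$. The other two have load $L$, because $k\Delta/(sR^{20})\le\Delta\sqrt k/R^{10}\le L$. Apply Lemma~\ref{lem:build}.

Fixing $(x_1,x_2)=(v,u)$ leaves $O(R^{20})$ boxes. Their intervals for $x_3$ define the pieces, and the holder of a box can compute its piece. Each piece of size less than $t$ is sent to $v$. A relay holds $O(R^{20}\Delta)$ pairs $(v,u)$, and a vertex $v$ has $O(R^{20}\Delta)$ pieces. Hence each relay sends and receives $O(R^{20}\Delta t)=O(L)$ words.
\end{proof}

Call a piece \emph{long} if it has at least $t$ vertices, and call $(v,u)$ \emph{heavy} if it has a long piece.

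\begin{lemma}\label{lem:hit}
In $O(R)$ rounds, the cluster can select a set $Y\subseteq I_C$ that intersects every long piece, such that $Y(v)=Y\cap N(v)$ has at most $J=4R^{38}$ elements for every $v\in I_C$.
\end{lemma}
\begin{proof}
Let $j\ge4$ be an even constant with $R^{j/2}\ge n^4$. Sample vertices $j$-wise independently, with a common probability in $[R/t,2R/t]$. A random polynomial over a binary field, evaluated at the identifiers, does this with a seed of $O(\log n)$ bits.

By~\cite[Lemma~2.3]{BR94}, a sum of $j$-wise independent indicators with mean $\theta$ deviates from $\theta$ by at least $A$ with probability at most $8((j\theta+j^2)/A^2)^{j/2}$. The mean is at least $R$ for a long piece, and at most $2R\Delta/t=J/2$ for a neighborhood. Each of the $O(n^3)$ requirements therefore fails with probability $O(R^{-j/2})=O(n^{-4})$, and the expected number of failures is below $1$.

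Each requirement is known to one relay, which can test it for any seed. Fix the seed bit by bit with the method of conditional expectations. Each bit needs a sum of $O(\log n)$-bit counts over a BFS tree.
\end{proof}

\begin{lemma}\label{lem:heavy}
In $O(T/R)$ rounds, the cluster can list all copies $\{v_1,\dots,v_p\}$ of $K_p$ that consist of stored edges and in which $v_1,v_2,v_3\in I_C$ and both $(v_1,v_2)$ and $(v_1,v_3)$ are heavy.
\end{lemma}
\begin{proof}
Every $v\in I_C$ sends $Y(v)$ to its neighbors, which takes $O(J)$ rounds. Take the attributes $y,y',x_p,\dots,x_1$, in this order, and consider the conditions
\begin{equation}\label{eq:cond}
\begin{gathered}
x_1\in I_C,\qquad x_2\in I_C,\qquad x_3\in I_C,\\
y\in Y(x_1),\qquad y\in Y(x_2),\qquad y'\in Y(x_1),\qquad y'\in Y(x_3).
\end{gathered}
\end{equation}
For $i<j$, the relation $M_{ij}$ has the attributes $x_i$ and $x_j$. It also has $y$ if $\{i,j\}$ meets $\{1,2\}$, and $y'$ if $\{i,j\}$ meets $\{1,3\}$. Its records are the assignments in which $x_ix_j$ is a stored edge and all conditions in~\eqref{eq:cond} that mention only its attributes hold.

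By Lemma~\ref{lem:hit}, every required clique extends to a point that satisfies~\eqref{eq:cond}. The records that meet the box of this point contain all edges of the clique. It thus remains to verify the hypotheses of Lemma~\ref{lem:build}. We use the shares
\[
a=\big\lceil\sqrt{kR/T}\big\rceil\text{ for }y,y',\quad
b=\big\lceil\sqrt{2m/L}\big\rceil\text{ for }x_4,\dots,x_p,\quad
s=\big\lceil\Delta^2J^2/L\big\rceil\text{ for }x_1,x_2,x_3 .
\]
Here $s=R^{O(1)}$. Since $m/L=ngR^3/T$, we also have $a\le b\le n^{1/p}R^{O(1)}$.

Suppose $i\le3$. A vertex of $I_C$ generates the records in which it is the value of $x_i$, and there are at most $\Delta J^2\le L$ of them. This gives condition~2 of Definition~\ref{def:load} for $x_i$, the last attribute of $M_{ij}$. A value of $x_j$ occurs in at most $nJ^2\le\Delta^2J^2$ records. A value of $y$ or $y'$ lies in $I_C$ and must be adjacent to a specified endpoint of the edge, which lies in $I_C$ too. It therefore also occurs in at most $\Delta^2J^2$ records. As $\Delta^2J^2\le Ls$, condition~2 holds for all attributes. Finally, $M_{ij}$ has at least two of the attributes $y,y',x_4,\dots,x_p$. The product of its shares is thus at least $a^2s\ge k\Delta J^2/L\ge|M_{ij}|/L$, so it has load $L$.

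Suppose $i\ge4$, which happens only if $p\ge5$. Each relay stores $O(n/\epsilon^2)=O(L)$ edges by~\eqref{eq:T}. After duplicates are removed, $|M_{ij}|\le2m\le Lb^2$, and each value occurs at most $n\le L$ times. The load is again $L$.

The product of all shares is
\[
a^2b^{p-3}s^3\le\frac kT\,n^{(p-3)/p}R^{O(1)}=k\,n^{-1/p}R^{O(1)}=O(k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Each removable vertex applies Lemma~\ref{lem:search} to the other endpoints of its foreign edges. Skewed clusters run Lemma~\ref{lem:skew}, and the other clusters run Lemmas~\ref{lem:pieces}--\ref{lem:heavy}. We then delete the removable vertices. This takes $O(T/g)$ rounds, and by~\eqref{eq:left} it leaves $O(n/g)$ vertices.

Consider a $K_p$ that contains a removable vertex $v$. If at most one of its edges at $v$ is not foreign, then $v$ has learned the whole clique. Otherwise, $v$ and at least two more of its vertices lie in one $I_C$, and by $(*)$ all its edges are stored in $C$. If $C$ is skewed, Lemma~\ref{lem:skew} lists the clique. If $C$ is not skewed and the clique has two heavy pairs $(v,u)$ and $(v,u')$, Lemma~\ref{lem:heavy} lists it.

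In the remaining case, take any edge $uu'$ of the clique that avoids $v$. If $vu$ or $vu'$ is foreign, then $v$ learned $uu'$ by exhaustive search. If not, then $u,u'\in I_C$ and one of the pairs $(v,u)$, $(v,u')$ is not heavy, so $v$ learned $uu'$ in Lemma~\ref{lem:pieces}. Hence $v$ lists the clique.
\end{proof}

\section{$K_p$ Listing Requires $\Omega(n^{1-2/p})$ Rounds}\label{sec:lower}

In this section $n$ is the number of vertices, and $q=n^{-1/p}\log n$. Call a graph on $\{1,\dots,n\}$ \emph{typical} if
\begin{enumerate}
\item it is connected and has maximum degree at most $2qn$,
\item it has at least $\frac12\binom npq^{\binom p2}$ copies of $K_p$, and
\item every set of $s$ vertices spans at most $3s(qs+\log n)$ edges.
\end{enumerate}
The random graph $G(n,q)$ is typical with probability $1-o(1)$. Property~1 is standard. Property~2 follows from the second moment method, because $q$ is polynomially above the threshold $n^{-2/(p-1)}$ for $K_p$~\cite[Section~4.4]{AS}. For property~3, a binomial variable is at least $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. A given $s$-set therefore fails with probability at most $n^{-3s}$, and we take a union bound.

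We first show that few edges of a typical graph cannot cover many cliques.

\begin{lemma}\label{lem:cover}
Let $G$ be typical, and let $q^{p-1}z\ge\log n$. Every subgraph $F$ of $G$ with at most $qz^2$ edges contains $O(z^pq^{\binom p2})$ copies of $K_p$.
\end{lemma}
\begin{proof}
Every subgraph of $F$ has average degree $O(qz)$. For subgraphs with at least $z$ vertices this follows from the number of edges, and for smaller ones from property~3. So $F$ has a vertex order in which each vertex has $O(qz)$ later neighbors. Likewise, for $1\le j\le p-2$, property~3 shows that any set of $O(q^jz)$ vertices has an order in which each vertex has $O(q^{j+1}z)$ later neighbors within the set. Fix such orders.

Given a clique in $F$, let $v_1$ be its first vertex. Its other vertices lie among the $O(qz)$ later neighbors of $v_1$. Let $v_2$ be the first of them in the order of that set. The rest lie among the $O(q^2z)$ later neighbors of $v_2$ in that set, and so on. The pair $(v_1,v_2)$ is determined by an edge of $F$. For $j\ge3$, there are $O(q^{j-1}z)$ choices of $v_j$ given $v_1,\dots,v_{j-1}$. The number of cliques is thus at most $qz^2\prod_{j=3}^pO(q^{j-1}z)=O(z^pq^{\binom p2})$.
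\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm runs in $t=\lceil\eta n^{1-2/p}\rceil$ rounds, for a small constant $\eta>0$ and large $n$. Run it on $G\sim G(n,q)$, with ports ordered by identifier. By averaging, we can fix its random bits so that, with probability at least $1/2$, the graph is typical and the output is correct.

The output of a vertex is now determined by its \emph{view}, which consists of its identifier, its neighbor list, and the messages it receives. Vertices of degree at most $2qn$ have $n^{O(qnt)}$ possible views in total. For each such view, let $F$ be the set of vertex pairs covered by its output. This set depends only on the view, so
\[
\Pr[F\subseteq E(G)]=q^{|F|}\le n^{-|F|/(2p)} .
\]
By a union bound, there is a constant $\beta$, independent of $\eta$, such that with probability $1-o(1)$ no such view has both $F\subseteq E(G)$ and $|F|>\beta qnt$.

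Hence there is a typical graph on which the algorithm is correct and the output of every vertex covers at most $\beta qnt$ edges. Put $z=\sqrt{\beta nt}=\Theta(\sqrt\eta\,n^{1-1/p})$. Then $q^{p-1}z=\Theta(\sqrt\eta\,\log^{p-1}n)\ge\log n$. By Lemma~\ref{lem:cover}, the vertices together output
\[
O\big(nz^pq^{\binom p2}\big)=O\big(\eta^{p/2}n^pq^{\binom p2}\big)
\]
cliques. For small enough $\eta$, this contradicts property~2.
\end{proof}

\end{document}
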